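\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\bA}{\mathbb A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Critical Learning-Rate Ratio of\\ Variational Actor-Critic with Flipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The flipping method of Zhu and Ying is a variational actor-critic algorithm that scales the policy step by the absolute value of the Bellman residual. Near its fixed points it coincides with gradient descent. We show that it nevertheless needs a separation of timescales, and we determine how much. For large state spaces and discount factors near one, the critical ratio of the actor's learning rate to the critic's is $(1-\gamma)^3/|\bS|$, up to absolute constants. Below this ratio, with a large penalty prefactor and small steps, the method converges on every MDP with rewards bounded by one. Above it, there is a two-action MDP on which an open set of initializations leads to perpetual oscillation, however large the prefactor and however small the steps. During most iterations the policy then earns a small fraction of the optimal value.
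\end{abstract}

\section{Introduction}

Let $\cM=(\bS,\bA,P,r,\gamma)$ be a finite discounted Markov Decision Process (MDP). Action $a$ at state $s$ earns $r_{sa}\in[-1,1]$ and leads to state $t$ with probability $P^a_{st}$. We write $n=|\bS|$ and $H=1/(1-\gamma)$. For a policy $\pi$, let $P^\pi$ and $r^\pi$ be the averaged transition matrix and reward, and set $A^\pi=I-\gamma P^\pi$ and $\cH(\pi)_s=\sum_a\pi_{sa}\log\pi_{sa}$. Given an entropy weight $\lambda\ge0$, the Bellman residual of $V\in\R^n$ is
\[
\ell(V,\pi)=A^\pi V-r^\pi+\lambda\cH(\pi).
\]
It vanishes exactly at the value function $V^\pi_\lambda$. The optimal value function is $V^*_\lambda$, and the subscript is dropped when $\lambda=0$.

Actor-critic methods update $V$ and $\pi$ simultaneously. Their classical theory assumes that the actor is infinitely slower than the critic \cite{KB}, and much later work weakens or quantifies this assumption for temporal-difference critics \cite{CZ,Kumar,ZSS}. With exact tabular temporal-difference updates, policy mirror descent converges for every constant actor stepsize \cite{LLW,CLSW}. Gradient descent on the squared residual \cite{Baird} also converges for tabular control when no separate actor is kept \cite{LY}.

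Zhu and Ying \cite{ZY} avoid the separation of timescales by letting the actor and the critic descend one objective,
\begin{equation}\label{eq:E}
E(V,\pi)=\sum_s\rho_s\Big(-V_s+\frac\beta2\,\ell_s(V,\pi)^2\Big),
\end{equation}
where $\rho$ is a positive distribution and $\beta$ is a large prefactor. The policy gradient of $E$ at state $s$ carries the factor $\ell_s$, so the actor moves away from the greedy action when $\ell_s<0$. They propose two remedies. \emph{Clipping}, a version of which appears in \cite{Nachum}, replaces this factor by its positive part. \emph{Flipping} replaces it by $|\ell_s|$, and is the fastest variant in their experiments. They prove that the residual is positive at every fixed point, so that all variants have the same fixed points, and that for $\lambda=0$ and large $\beta$ the policy at a fixed point is optimal. They also state, without proof, that the three variants reach the same limit \cite[Section 2.1]{ZY}.

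Flipping, however, does not descend $E$. Does it still converge when the two learning rates are comparable? If not, how much slower must the actor be?

{\bf Contributions.}
Let $\kappa=\eta_\pi/\eta_V$ be the ratio of the learning rates, and let $\rho$ be uniform, as in the analysis of \cite{ZY}. We show that the critical ratio for flipping is
\begin{equation}\label{eq:critical}
\kappa\asymp\frac{(1-\gamma)^3}{|\bS|}.
\end{equation}

The main result is the negative half, Theorem \ref{thm:osc}. There is an absolute constant $C$ such that, whenever $n,H\ge C$ and $\kappa\ge C/(nH^3)$, flipping oscillates forever on some MDP with $n$ states and two actions. In particular, it can fail with equal learning rates, and no fixed ratio works for all MDPs. The oscillation occurs for all large $\beta$ and all small stepsizes. It survives perturbation of the initialization and of the MDP, as well as a small entropy term. It also occurs, with a different $C$, if only an arbitrarily small multiple of the negative residual is flipped.

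Theorem \ref{thm:conv} shows that the construction is optimal in both $n$ and $H$: flipping converges as soon as $\kappa\le1/(1000\,nH^3)$.

{\bf Contents.}
Section \ref{sec:method} recalls the algorithm and makes \eqref{eq:critical} precise. Section \ref{sec:conv} treats ratios below the critical one. Section \ref{sec:osc} constructs the oscillation, first for a switching system (Section \ref{sec:switch}) and then for an MDP (Section \ref{sec:mdp}). Two technical lemmas are proved in the appendices.

\section{The Flipping Method}\label{sec:method}

Throughout, $\rho_s=1/n$, $\|\cdot\|$ is the Euclidean norm, and $x_\pm=\max(\pm x,0)$. Define
\[
g(V,\pi)=(A^\pi)^\top\ell(V,\pi)-\frac{\one}{\beta},\qquad
G_{sa}(V,\pi)=r_{sa}+\gamma(P^aV)_s-\lambda\log\pi_{sa}.
\]
The vector $g$ is the gradient in $V$ of the rescaled objective
\[
\cE=\frac n\beta E=\frac12\|\ell\|^2-\frac{\one^\top V}{\beta}.
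\]
In terms of the stepsize $\tau=\eta_V\beta/n$, Algorithm 1 of \cite{ZY} is
\begin{equation}\label{eq:alg}
V^{k+1}=V^k-\tau g^k,\qquad
\pi^{k+1}_{sa}\propto\pi^k_{sa}\exp\big(\tau\kappa\,h(\ell^k_s)\,G^k_{sa}\big),\qquad h(x)=x_++c\,x_-,
\end{equation}
where a superscript $k$ means evaluation at $(V^k,\pi^k)$. Vanilla gradient descent is $c=-1$, clipping is $c=0$, and flipping is $c=1$. We allow any $c\in[-1,1]$, so $h$ is $1$-Lipschitz and positively homogeneous. We always assume
\begin{equation}\label{eq:standing}
\lambda(2+\log|\bA|)\le1,\qquad \|V^0\|_\infty\le H,\qquad \pi^0>0 .
\end{equation}
Then $\|r^\pi-\lambda\cH(\pi)\|_\infty\le2$ and $\|V^\pi_\lambda\|_\infty\le2H$. We often use that $(A^\pi)^{-1}\ge I$ entrywise and $(A^\pi)^{-1}\one=H\one$.

Take $c=1$ and $\lambda=0$. Call $\kappa$ \emph{safe} for $(n,\gamma)$ if, on every MDP with these parameters and from every initialization allowed by \eqref{eq:standing}, one has $V^{\pi^k}\to V^*$ once $\beta$ is large enough and $\tau$ is then small enough. The precise meaning of \eqref{eq:critical} is that, for $n,H\ge C$,
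\[
\text{every }\kappa\le\frac1{1000\,nH^3}\text{ is safe, and no }\kappa\ge\frac C{nH^3}\text{ is safe.}
\]

\begin{remark}
The closest earlier counterexamples that we know are those of Williams and Baird \cite{WB}, in which asynchronous actor-critic iterations cycle under a chosen order of updates. In \eqref{eq:alg} all states are updated together, with exact gradients, equal weights and arbitrarily small steps. Our example is consistent with the fixed point theorems of \cite{ZY}, since its trajectories never approach a fixed point.
\end{remark}

\section{Convergence Below the Critical Ratio}\label{sec:conv}

The effect of a policy step at state $s$ is governed by the variance
\[
\sigma_s^2(V,\pi)=\Var_{a\sim\pi_s}G_{sa}(V,\pi).
\]
A single $\sigma_s^2$ can be of order $H^2$. Proposition \ref{prop:var} shows that the discounted sum of these variances is no larger in order. This is the total variance argument familiar from sample complexity bounds \cite{AMK}, applied to an inexact $V$. Lemma \ref{lem:step} describes one step of the algorithm. Lemma \ref{lem:enter} uses the critic error $\|V-V^\pi_\lambda\|$ as a Lyapunov function until $\|\ell\|$ is of order one. From then on $\cE$ decreases, which gives Theorem \ref{thm:conv}.

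\begin{proposition}\label{prop:var}
For every $(V,\pi)$,
\begin{align}
(A^\pi)^{-1}\sigma^2&\le6H^2(\|\ell\|+2)^2\,\one,\label{eq:var}\\
\sum_s(\ell_s)_-^2\,\sigma_s^2&\le6nH^3(\|\ell\|+2)^2\|g\|^2,\qquad \sum_s(\ell_s)_-^2\le nH^2\|g\|^2.\label{eq:neg}
\end{align}
\end{proposition}

\begin{proof}
Write $A=A^\pi$ and $m=\|\ell\|+2$. Then $\|AV\|_\infty\le m$ and $\|V\|_\infty\le Hm$. Under $\pi_s$, the probability that $-\log\pi_{sa}>\log|\bA|+u$ is at most $e^{-u}$. Hence $\log\pi_{sa}$ has $L^2$ norm at most $\log|\bA|+\sqrt2$, and $r_{sa}-\lambda\log\pi_{sa}$ has variance at most $4$. By Jensen's inequality, with $V^2$ the entrywise square,
\[
\Var_{a\sim\pi_s}\big(\gamma(P^aV)_s\big)\le\gamma\sum_tP^\pi_{st}(V_t-V_s)^2
=2V_s(AV)_s-(AV^2)_s-(1-\gamma)V_s^2 .
\]
Thus $\sigma^2\le(8+4Hm^2)\one-2AV^2$. Applying $A^{-1}$ and using $8H\le2H^2m^2$ gives \eqref{eq:var}.

Next,
\begin{equation}\label{eq:lg}
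\ell=A^{-\top}g+\beta^{-1}A^{-\top}\one\ge A^{-\top}g+\beta^{-1}\one .
\end{equation}
The entries of $A^{-1}$ lie in $[0,H]$, so the Cauchy--Schwarz inequality gives
\[
(\ell_s)_-^2\le\|g\|^2\sum_t(A^{-1})_{ts}^2\le H\|g\|^2\sum_t(A^{-1})_{ts}.
\]
Summing over $s$, with and without the weights $\sigma_s^2$, proves \eqref{eq:neg}.
\end{proof}

\begin{lemma}\label{lem:step}
Fix the MDP and $\beta,\kappa,\lambda$. Let $(V^+,\pi^+)$ be the result of one step of \eqref{eq:alg} from $(V,\pi)$. Put
\[
t_s=\tau\kappa h(\ell_s),\qquad \pi_{sa}(u)\propto\pi_{sa}e^{ut_sG_{sa}},\qquad
\bar\sigma_s^2=\int_0^1\Var_{a\sim\pi_s(u)}G_{sa}(V,\pi)\,du .
\]
The following hold as $\tau\to0$, uniformly over $\pi>0$ and $V$ in a bounded set. First, $\bar\sigma_s^2=\sigma_s^2+o(1)$ and
\begin{equation}\label{eq:stepE}
\cE(V^+,\pi^+)-\cE(V,\pi)\le-\frac{3\tau}4\|g\|^2-\frac{\tau\kappa}2\sum_s(\ell_s)_+^2\bar\sigma_s^2+\frac{5\tau\kappa c_+}4\sum_s(\ell_s)_-^2\bar\sigma_s^2 .
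\end{equation}
Second,
\begin{equation}\label{eq:stepV}
V^{\pi^+}_\lambda-V^\pi_\lambda=\tau\kappa(A^\pi)^{-1}z+o(\tau),\qquad |z_s|\le|\ell_s|\,\sigma_s(V,\pi)\,\sigma_s(V^\pi_\lambda,\pi).
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:step}.

\begin{lemma}\label{lem:enter}
If $\beta\ge nH$, $\kappa nH^3\le10^{-3}$ and $\tau$ is small enough, then $\|\ell^k\|\le2$ for some $k$.
\end{lemma}

\begin{proof}
Let $e=V-V^\pi_\lambda$, so that $\ell=A^\pi e$. Initially $\|e\|\le3H\sqrt n$. Consider an iterate at which this bound holds and $\|\ell\|>2$. Then $\|e\|_1\le3nH$ and $e^\top\one/\beta\le\|e\|_\infty/H\le\|\ell\|$. Apply the Cauchy--Schwarz inequality in \eqref{eq:stepV}, and use \eqref{eq:var} at both $V$ and $V^\pi_\lambda$:
\[
\|(A^\pi)^{-1}z\|_\infty\le12H^2\|\ell\|(\|\ell\|+2)\le24H^2\|\ell\|^2 .
\]
Since $e^\top g=\|\ell\|^2-e^\top\one/\beta$, it follows that
\[
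\tfrac12\|e^+\|^2-\tfrac12\|e\|^2\le\tau\big(-\|\ell\|^2+\|\ell\|+72\kappa nH^3\|\ell\|^2\big)+o(\tau)\le-\tau .
\]
So the bound on $\|e\|$ persists, and there can be only finitely many such steps in a row.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $\beta\ge nH$ and $0<\kappa\le1/(1000\,nH^3)$. For all sufficiently small $\tau$, the iterates \eqref{eq:alg} converge to a point $(V^\infty,\pi^\infty)$, and
\[
0\le V^*_\lambda-V^{\pi^\infty}_\lambda\le\frac{nH^2}\beta\,\one .
\]
If $\lambda=0$ and $nH^2/\beta$ is smaller than every positive gap $V^*_s-r_{sa}-\gamma(P^aV^*)_s$, then $\pi^\infty$ is optimal.
\end{theorem}

\begin{proof}
We have $|\one^\top V|/\beta\le\|V\|_\infty/H\le\|\ell\|+2$. Therefore $\|\ell\|\le2$ implies $\cE\le6$, and $\cE\le6$ implies $\|\ell\|\le6$. On $\{\cE\le6\}$, by \eqref{eq:neg}, the last term of \eqref{eq:stepE} is at most $(0.48+o(1))\tau\|g\|^2$. Hence
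\begin{equation}\label{eq:descent}
\cE^{k+1}\le\cE^k-\frac\tau4\Big(\|g^k\|^2+\kappa\sum_s(\ell^k_s)_+^2(\bar\sigma^k_s)^2\Big)
\end{equation}
on this set. By Lemma \ref{lem:enter} the iterates enter it, and by \eqref{eq:descent} they stay. So $V^k$ is bounded and $g^k\to0$. By \eqref{eq:lg}, $\ell^k\ge\one/(2\beta)$ for all large $k$.

The rest is a standard argument for descent methods. For large $k$ we have $t_s>0$ and $\lambda t_s<1$. Each step multiplies $\log(\pi_{sa}/\pi_{sb})$ by $1-\lambda t_s$ and adds $O(t_s)$. If $\lambda>0$, these logarithms therefore stay bounded. Thus $G^k$ is bounded for every $\lambda\ge0$, and $\bar\sigma_s^2$ and $\sigma_s^2$ agree up to a bounded factor.

Parametrize the policy by $\pi_{sa}=q_{sa}^2/\|q_s\|^2$ and take $q^k=\sqrt{\pi^k}$. Then $\cE$ is analytic near every accumulation point of the bounded sequence $(V^k,q^k)$. Along this sequence,
\[
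\|\nabla\cE\|^2=\|g\|^2+4\sum_s\ell_s^2\sigma_s^2,\qquad \|q^+_s-q_s\|\le\tfrac12t_s\bar\sigma_s .
\]
So each step has length $O(\|\nabla\cE\|)$ and, by \eqref{eq:descent}, lowers $\cE$ by at least a fixed multiple of $\|\nabla\cE\|^2$. By the \L ojasiewicz inequality at an accumulation point, a bounded sequence with these two properties converges to a critical point \cite{AMA}.

If $\lambda>0$, then $\pi^\infty>0$ and $\sigma_s=0$, so $\pi^\infty$ is the soft-max greedy policy for $V^\infty$. If $\lambda=0$ and $G^\infty_{sa}<G^\infty_{sb}$, then $\log(\pi^k_{sa}/\pi^k_{sb})\to-\infty$, so $\pi^\infty$ is greedy for $V^\infty$. In both cases $V^\infty=\mathcal TV^\infty+\ell^\infty$, where $\mathcal T$ is the (regularized) optimal Bellman operator. By \eqref{eq:lg}, $0<\ell^\infty\le(nH/\beta)\one$. Monotonicity of $\mathcal T$ now gives
\[
V^\infty\ge V^*_\lambda\ge V^{\pi^\infty}_\lambda=V^\infty-(A^{\pi^\infty})^{-1}\ell^\infty\ge V^\infty-\frac{nH^2}\beta\one .
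\]
Under the last hypothesis of the theorem, a suboptimal action has $G^\infty_{sa}<V^*_s\le\max_bG^\infty_{sb}$, so it is not used by $\pi^\infty$.
\end{proof}

\begin{remark}
For $c\le0$ the last term of \eqref{eq:stepE} is absent, so \eqref{eq:descent} holds from the first step and no condition on $\kappa$ is needed. The next section shows that a condition is needed for every $c>0$.
\end{remark}

\section{Oscillation Above the Critical Ratio}\label{sec:osc}

Fix $c\in(0,1]$ and $\eps\in(0,1/4)$. Lemma \ref{lem:loop} constructs a switching system, with a four-dimensional critic and a one-dimensional actor, whose solutions are trapped in a family of loops. Lemma \ref{lem:robust} shows that approximate solutions are trapped as well. We then build an MDP on which \eqref{eq:alg} is such an approximate solution, and conclude with Theorem \ref{thm:osc}.

\subsection{Oscillation of a switching system}\label{sec:switch}

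The parameters are two large numbers $\mu,\Omega$ and two small numbers $\delta,\alpha>0$. Set
\[
\chi=\frac{\mu+1}{\mu-1},\qquad \nu_1=0.96,\qquad \nu_2=0.05 .
\]
The critic is $Y=(v,\xi,z,x)\in\R^4$. The residuals of the two actions, and of their mixture with weight $p\in[0,1]$, are
\[
u_0=\alpha v-x,\qquad u_1=v-\xi-z,\qquad u_p=(1-p)u_0+pu_1 .
\]
Define a sum of squared residuals $U_p$ and a positive definite matrix $M$ by
\begin{align}
U_p(Y)&=\frac12u_p^2+\frac1{2\Omega}\Big[\delta\mu(\xi-\nu_1x)^2+\delta(z-\nu_2x)^2+(\alpha x-\alpha^{-1})^2\Big],\label{eq:U}\\
Y^\top MY&=\frac1\Omega\Big[\delta^2v^2+\delta(\xi+\chi x)^2+\delta z^2+x^2\Big].\label{eq:M}
\end{align}
The switching system is
\begin{equation}\label{eq:switch}
\dot Y=-M^{-1}\nabla U_p(Y),\qquad \dot\vt=h(u_p)(u_0-u_1),
\end{equation}
with $p=0$ when $\vt<0$ and $p=1$ when $\vt>0$.

The mechanism is as follows. Action $0$ is far better than action $1$, and selecting it produces a negative residual. The critic removes this residual by lowering $x$, its estimate for the successor state, rather than by raising $v$. The term $\xi+\chi x$ in \eqref{eq:M} makes $\xi$ rise at the same time. Action $1$ now looks better, so the actor switches to it and overshoots. Then $x$ recovers slowly, and the actor returns to action $0$ long before the critic has caught up. Both switches take place at a negative residual, where the sign of $c$ matters.

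\begin{lemma}\label{lem:loop}
There are $\mu,\Omega,\delta$, a number $0<\alpha<\eps/10$, and a nonempty compact set $K\subset\{u_0<u_1<0\}$ such that the following hold for every initial point in $K\times\{0\}$.
\begin{itemize}
\item[(i)] The solution with $p=0$ has $\vt<0$ until it returns to $\vt=0$ at a time $T_0<\eps$. At that time $u_1<u_0<0$.
\item[(ii)] Continued with $p=1$, it has $\vt>0$ until it returns to $\vt=0$ after a further time $T_1\in(9,11)$. At that time $Y$ is in the interior of $K$.
\end{itemize}
\end{lemma}

\begin{proof}
The vector fields extend continuously to $\alpha=0$, because the derivative of $\frac12(\alpha x-\alpha^{-1})^2$ is $\alpha^2x-1$. The strict inequalities in the statement make all three crossings of $\vt=0$ transversal. By compactness of $K$, it therefore suffices to treat $\alpha=0$.

Put $w=\xi+\chi x$ and
\[
W=\mu(\xi-\nu_1x)+\chi+\nu_1,\qquad Z=\frac z{\nu_2}-x+1,\qquad J=\frac{\Omega u_1}{\delta^2}.
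\]
Then $(x,W,Z,J)$ are affine coordinates on $\R^4$, and we define
\[
K=\big\{9\le x\le11,\ \ |W|\le1,\ \ |Z|\le\tfrac12,\ \ -2\le J\le-\tfrac12\big\}.
\]
In the coordinates $(v,w,z,x)$ the matrix $M$ is diagonal, $u_1=v+\chi x-w-z$, and the critic equation reads
\begin{equation}\label{eq:explicit}
\begin{aligned}
\dot v&=-\Omega\delta^{-2}pu_p, &\qquad \dot w&=\Omega\delta^{-1}pu_p+\chi+\nu_1-W,\\
\dot z&=\Omega\delta^{-1}pu_p+\nu_2(1-Z), & \dot x&=1+\Omega(1-p-\chi p)u_p+\delta\Phi .
\end{aligned}
\end{equation}
Here $\Phi=(\chi+\nu_1)(W-\chi-\nu_1)+\nu_2^2(Z-1)$.

We let $\delta\to0$, then $\Omega\to\infty$, then $\mu\to\infty$. In other words, $\mu$ is chosen first, then $\Omega$, then $\delta$. All limits are uniform over $K$. Denote the initial values of $x$ and $Z$ by $b$ and $Z_0$.

\emph{The phase $p=0$.} The limit $\delta\to0$ is regular, and gives $u_1(0)=0$ and $\dot x=1-\Omega x$. Pass to the time $t'=\Omega t$ and let $\Omega\to\infty$. Then $v,w,z$ are frozen, and
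\[
x=be^{-t'},\qquad u_1=\chi(x-b),\qquad \frac{d(\Omega\vt)}{dt'}=c\,x\big(\chi b-(1+\chi)x\big).
\]
Integration gives
\[
\Omega\vt=\frac c2(1+\chi)(b-x)\Big(\frac b\mu-x\Big).
\]
This is negative between its simple zeros $t'=0$ and $t'=\log\mu$. The convergence is $C^1$ on bounded intervals of $t'$, so $T_0=(\log\mu+o(1))/\Omega$. Let $x_1,W_1,Z_1$ be the values at $T_0$, and let $m=-u_1(T_0)$. Up to errors that vanish in the first two limits,
\begin{equation}\label{eq:mid}
x_1=\frac b\mu,\qquad m=b+\frac b\mu,\qquad Z_1=Z_0+b-\frac b\mu,\qquad W_1=O(\mu).
\end{equation}
In particular $m>2x_1>0$, which proves (i).

\emph{The phase $p=1$.} Restart time at $0$ and work on $[0,12]$. The terms of \eqref{eq:explicit} that contain $u_p$ are now $-J$, $\delta J$, $\delta J$ and $-\chi\delta^2J$. Hence
\[
\frac{\delta^2}\Omega\dot J=-(1+2\delta+\chi^2\delta^2)J+W+\nu_2Z-1.01+\chi\delta\Phi .
\]
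Let $\theta(t)=\exp\big(-\Omega\delta^{-2}(1+2\delta+\chi^2\delta^2)t\big)$. Variation of constants gives
\[
J=-\Omega\delta^{-2}m\,\theta+\tilde J,\qquad |\tilde J(t)|\le\sup_{[0,t]}|W+\nu_2Z-1.01+\chi\delta\Phi| .
\]
The first term of $J$ has $L^1$ norm at most $m$. Since $J$ enters the equations for $x,W,Z$ with a factor $O(\delta)$, Gronwall's inequality shows that these variables are bounded and that
\[
x=x_1+t+O(\delta),\qquad W=W_1e^{-\mu t}+O(\delta),\qquad Z=Z_1e^{-t}+O(\delta).
\]
Consequently $\tilde J$ is bounded, $u_1=-m\theta+O(\delta^2)$, and $\tilde J-\bar J\to0$ locally uniformly on $(0,12]$, where
\[
\bar J(t)=W_1e^{-\mu t}+\nu_2Z_1e^{-t}-1.01 .
\]

The rescaled actor $\Psi=\Omega\vt/\delta^2$ satisfies $\dot\Psi=h(J)(-x-u_1)$. For real $y,y'$ we have $|h(y+y')-h(y)-h(y')|\le2\min(|y|,|y'|)$. Applying this to the two terms of $J$ and integrating gives, uniformly on $[0,12]$ as $\delta\to0$,
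\begin{equation}\label{eq:Psi}
\Psi(t)=cm(1-\theta)\Big(\frac{m(1+\theta)}2-x_1\Big)-\int_0^th(\bar J(t'))\,(x_1+t')\,dt'+o(1).
\end{equation}
While $\theta\ge1/2$, we have $J<0$ and $-x-u_1>0$, so $\dot\Psi>0$. Afterwards the first term of \eqref{eq:Psi} is at least $cm(m/2-x_1)/2>0$. Thus $\Psi>0$ on some interval $(0,t_0]$ independent of $\delta$. On $[t_0,12]$ we may set $\theta=0$ in \eqref{eq:Psi}.

Now take the remaining limits, using \eqref{eq:mid}. The term $W_1e^{-\mu t}$ changes the integral in \eqref{eq:Psi} by at most $|W_1|(x_1/\mu+1/\mu^2)=O(1/\mu)$. The rest of $\bar J$ is negative, because $\nu_2Z_1<0.6$. So the right side of \eqref{eq:Psi}, with $\theta=0$, tends uniformly to $\frac c2\Gamma(t)$, where
\[
\Gamma(t)=b^2-1.01\,t^2+0.1\,(b+Z_0)\big(1-(1+t)e^{-t}\big).
\]
The function $\Gamma$ is decreasing. For $9\le b\le11$ and $|Z_0|\le\frac12$,
\[
\Gamma(9)\ge-0.81+0.85\,(1-10e^{-9})>0.03,\qquad \Gamma(11)\le-1.21+1.15=-0.06 .
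\]
Hence the first positive zero $T_1$ of $\Psi$ lies in a fixed compact subinterval of $(9,11)$. At that time, up to arbitrarily small errors,
\[
x=T_1,\qquad W=0,\qquad |Z|\le12e^{-9},\qquad |J+1.01|\le e^{-9}.
\]
This point is interior to $K$, which proves (ii).
\end{proof}

Fix these parameters, and fix an open ball $\cB\subset\R^5$ containing the compact union of the loops in Lemma \ref{lem:loop}. A continuous curve $(Y,\vt)$, together with a measurable $p(t)\in[0,1]$, is called a \emph{$\zeta$-solution} if
\begin{itemize}
\item $p\le\zeta$ whenever $\vt\le-\zeta$, and $p\ge1-\zeta$ whenever $\vt\ge\zeta$;
\item the integrated form of \eqref{eq:switch} holds with error at most $\zeta$ on every interval of length at most $13$.
\end{itemize}

\begin{lemma}\label{lem:robust}
The following holds for all sufficiently small $\zeta$. Suppose that a curve on $[0,\infty)$ starts within $\zeta$ of $K\times\{0\}$ and is a $\zeta$-solution until it first leaves $\cB$. Then it never leaves $\cB$. Moreover, $[0,\infty)$ splits into consecutive intervals of length between $8$ and $13$. Each contains a point where $\vt\le-\zeta$, and a subinterval of relative length at least $1-\eps/2$ on which $\vt>0$.
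\end{lemma}

The proof is in Appendix \ref{app:robust}.

\subsection{Oscillation on an MDP}\label{sec:mdp}

Two devices turn \eqref{eq:switch} into an instance of \eqref{eq:alg}. The first is a set of about $N$ \emph{ballast} states that feed into the four states carrying $Y$. Their values have to move with $Y$, which creates the matrix $M$ and slows the critic by a factor $N$. The second is to make the transitions out of these four states rare, and to let only the bad action have an immediate effect. This slows the critic by a further factor $H^2$ and speeds up the actor by a factor $H$. The effective ratio of the learning rates is then of order $\kappa NH^3$.

{\bf Coordinates.}
Each of the linear forms $u_0$, $u_1$, $\xi-\nu_1x$, $z-\nu_2x$, $\alpha x$ has one positive coefficient, and its negative coefficients come later in the order $(v,\xi,z,x)$. We can therefore rescale the coordinates of $Y$ by positive factors to obtain $X=(X_1,\dots,X_4)$ with
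\[
u_p=\ba_p\cdot X,\qquad U_p=\frac12u_p^2+\frac12\sum_{i=2}^4(\bb_i\cdot X-\hat r_i)^2,\qquad \hat r_2=\hat r_3=0<\hat r_4,
\]
where each of $\ba_0,\ba_1,\bb_2,\bb_3,\bb_4$ has entry sum at least $2$. The only positive entry of $\ba_0$ and $\ba_1$ is the first, and that of $\bb_i$ is the $i$-th. From now on $M$, $K$, $\cB$ and $\zeta$-solutions refer to these coordinates. By \eqref{eq:M},
\[
M=\sum_{i=1}^4m_i\psi_i\psi_i^\top
\]
with $m_i>0$ and probability vectors $\psi_i$.

Let $D\ge1$ bound the entries of the five rows. With $e_i$ denoting the coordinate vectors, put
\[
q_p=\frac{(D+1)e_1-\ba_p}D .
\]
This vector is nonnegative, and its entries sum to at most $1-1/D$.

{\bf The MDP.}
Let $N$ be a positive integer, $R>0$, and $H\ge L\ge D+1$. The actions are $0$ and $1$, and they differ only at state $0$. There are three kinds of states.
\begin{itemize}
\item At least $N$ \emph{terminal} states, which are absorbing.
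\item Five \emph{core} states $0,\dots,4$. Their rows of $I-\gamma P^a$, restricted to the core, are
\begin{align*}
&\text{state }0,\text{ action }0:\quad \tfrac LH(e_0-q_0),
&&\text{state }0,\text{ action }1:\quad e_0-q_1,\\
&\text{state }1:\quad \tfrac1H\big((D+1)e_1-De_0\big),
&&\text{state }i=2,3,4:\quad \tfrac1H\bb_i .
\end{align*}
Each row has diagonal entry at most $1$, nonpositive other entries, and sum at least $1-\gamma$. It therefore defines transition probabilities of total mass at most one. The remaining mass is spread uniformly over the terminal states.
\item For each $i=1,\dots,4$, a group of $\lceil Nm_i/\gamma^2\rceil$ \emph{ballast} states, which move to $\{1,\dots,4\}$ with law $\psi_i$.
\end{itemize}
The reward is $R\hat r_4$ at state $4$ and zero elsewhere.

We describe the policy at state $0$ by
\begin{equation}\label{eq:policy}
\omega=L\pi_{00}+H\pi_{01},\qquad p=\frac{H\pi_{01}}\omega,\qquad \phi=\log\frac p{1-p},\qquad
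\vt=\frac1\Lambda\int_0^\phi\Big(\frac{\omega(\phi')}L\Big)^2d\phi',
\end{equation}
where $\Lambda$ is a large constant. Since $L/\omega=1-p+pL/H$, we have $1\le\omega/L\le1+e^\phi$. Therefore
\begin{equation}\label{eq:phitheta}
|\phi|\le\Lambda|\vt|\le|\phi|\,(1+e^{|\phi|})^2,
\end{equation}
whatever the values of $L$ and $H$.

\begin{lemma}\label{lem:value}
In this MDP $V^*_1>0$, and
\[
\frac{V^\pi_1}{V^*_1}=\frac{\alpha(1+0.01p)}{\alpha(1-p)+p}.
\]
\end{lemma}

\begin{proof}
Put $X_s=V^\pi_s/(RH)$, which is zero at terminal states. The Bellman equations of the core say that $X_0=q_p\cdot X$, $u_p=0$ and $\bb_i\cdot X=\hat r_i$. In the original coordinates this gives $x=\alpha^{-2}$, $\xi+z=1.01x$ and $v=x(1+0.01p)/(\alpha(1-p)+p)$. The last expression is largest at $p=0$.
\end{proof}

\begin{theorem}\label{thm:osc}
For every $c\in(0,1]$ and $\eps\in(0,1/4)$ there is a constant $C$ with the following property. Let
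\[
n\ge C,\qquad H\ge C,\qquad \kappa\ge\frac C{nH^3}.
\]
Then there are an MDP $\cM$ with $n$ states, two actions and rewards in $[0,\frac12]$, and a nonempty open set of initializations with $\|V^0\|_\infty\le H$, from which the iterates \eqref{eq:alg} satisfy
\begin{align*}
V^{\pi^k}_1&\le\eps V^*_1&&\text{for a set of $k$ of lower density at least }1-\eps,\\
V^{\pi^k}_1&\ge(1-\eps)V^*_1>0&&\text{for infinitely many }k .
\end{align*}
This holds whenever $\tau>0$, $1/\beta$ and $\lambda\ge0$ are sufficiently small. It also holds for every MDP whose rewards and transition probabilities are sufficiently close to those of $\cM$.
\end{theorem}

\begin{proof}
Fix $\zeta\le\alpha\eps/2$ as in Lemma \ref{lem:robust}. By \eqref{eq:phitheta}, we can fix $\Lambda$ so that $|\vt|\ge\zeta$ forces $|\phi|\ge\log(1/\zeta)$. This gives the first condition for a $\zeta$-solution. The constant $L$ is fixed below, independently of $n$, $H$ and $\kappa$.

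Put $C_1=10+4\sum_im_i$ and $N=\lfloor n/C_1\rfloor$. Since $\gamma\ge1/2$, at least $N$ of the $n$ states are left over to be terminal. Define $R$ by
\begin{equation}\label{eq:R}
\kappa R^2NH^3=\Lambda L .
\end{equation}
In this proof, implied constants may depend on the switching system and on $\Lambda$ and $L$, but not on $n$, $H$ or $\kappa$. By \eqref{eq:phitheta}, $\omega=O(1)$ on $\cB$.

\emph{Step 1: the rescaled equations.}
Place the $k$-th iterate at time $t=k\tau/(NH^2)$, and interpolate $V$ and $\phi$ linearly. Put $X_s=V_s/(RH)$ for every state, and keep the notation $X=(X_1,\dots,X_4)$. Let $\bar X$ be the mean of $X_s$ over the terminal states. With $i(j)$ the group of the ballast state $j$, define
\[
y=\frac{\omega^2}D(X_0-q_p\cdot X),\qquad
f=H^2\sum_j\gamma\psi_{i(j)}\big(X_j-\gamma\psi_{i(j)}\cdot X\big),
\]
\[
M_N=\frac{\gamma^2}N\sum_j\psi_{i(j)}\psi_{i(j)}^\top=M+O(1/N).
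\]
We use the initializations for which $(X,\vt)$ is at distance less than $\zeta$ from $K\times\{0\}$ and
\begin{equation}\label{eq:init}
|\bar X|<\frac1N,\qquad \|f\|<1,\qquad \Big|y-\frac{u_p}{1+D^2/\omega^2}\Big|<\frac1N,\qquad \max_s|X_s|<C_2 .
\end{equation}
This set is open, and it is nonempty for a suitable $C_2=O(1)$. Let $t_*$ be the first time at which $(X,\vt)$ leaves $\cB$, or $|\bar X|=1$, or $|y|=1+\sup_{\cB,p}|u_p|$. We work on $[0,t_*)$.

Consider first the limit $\tau=1/\beta=\lambda=0$ on the unperturbed MDP. The residuals of the core are
\[
\frac{\ell_0}R=\frac{Dy}\omega+O(|\bar X|),\qquad
\frac{\ell_1}R=u_p-\frac{D^2y}{\omega^2},\qquad
\frac{\ell_i}R=\bb_i\cdot X-\hat r_i+O(|\bar X|).
\]
The critic follows $\dot X_s=-(NH/R)\big((A^\pi)^\top\ell\big)_s$. This gives
\begin{align}
\dot{\bar X}&=-N\bar X+O(1),\label{eq:term}\\
\dot X_0&=ND\big(u_p-(1+D^2/\omega^2)\,y\big)+O(N|\bar X|),\label{eq:X0}\\
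\dot X&=N(f-F),\qquad \dot f=-NH^2(f+M_N\dot X),\label{eq:Xf}
\end{align}
where
\begin{equation}\label{eq:F}
F=(D+1)\Big(u_p-\frac{D^2y}{\omega^2}\Big)e_1-Dy\,q_p+\sum_{i=2}^4(\bb_i\cdot X-\hat r_i)\bb_i+O(|\bar X|).
\end{equation}

The actor follows $\dot\phi=NH^2\kappa\,h(\ell_0)(G_{01}-G_{00})$. Using $Lp+H(1-p)=LH/\omega$ and $D(q_1-q_0)\cdot X=u_0-u_1$, we find
\begin{align*}
\frac{G_{01}-G_{00}}R&=L(X_0-q_0\cdot X)-H(X_0-q_1\cdot X)+O(H|\bar X|)\\
&=\frac{LH}{D\omega}(u_0-u_1)-\frac{(H-L)Dy}{\omega^2}+O(H|\bar X|).
\end{align*}
By \eqref{eq:policy}, \eqref{eq:R} and the homogeneity of $h$,
\begin{equation}\label{eq:actor}
\dot\vt=h(y)\Big(u_0-u_1-\frac{H-L}H\,\frac{D^2y}{L\omega}\Big)+O(|\bar X|).
\end{equation}

Now return to the algorithm, with $n$, $H$ and $\kappa$ fixed. Its critic step multiplies $V$ by $I-\tau(A^\pi)^\top A^\pi$ and adds $\tau$ times a bounded vector. For small $\tau$ this matrix has norm at most $1-\tau/(nH^2)$. So $V^k$ is bounded, uniformly in the small parameters. Also, $\phi$ is bounded before $t_*$, and the policies at the other states act only through $\lambda\cH$ and the perturbation of the MDP. Hence the interpolated iterates satisfy \eqref{eq:term}--\eqref{eq:actor} almost everywhere on $[0,t_*)$, with additional errors that tend to zero uniformly with $\tau$, $1/\beta$, $\lambda$ and the perturbation. We take these four quantities so small that each error is at most $1/N$.

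\emph{Step 2: elimination of the fast variables.}
By \eqref{eq:init} and \eqref{eq:term}, $\bar X=O(1/N)$. Also $F=O(1)$ and $\dot\vt=O(1)$. The two equations \eqref{eq:Xf} combine to
\[
\dot f=-NH^2\big[(I+NM_N)f-NM_NF+O(1/N)\big].
\]
Reading this in an eigenbasis of $M_N$ shows that $f=O(1)$. They also show that
\[
\hat X=M^{-1}\Big[\Big(M_N+\frac IN\Big)X+\frac f{NH^2}\Big]
\]
satisfies
\begin{equation}\label{eq:slow}
\hat X=X+O(1/N),\qquad \frac{d\hat X}{dt}=-M^{-1}F+O(1/N).
\end{equation}

Let $\Xi(X,\vt)=q_p\cdot X+Du_p/(\omega^2+D^2)$. On bounded sets its Lipschitz constant is $O(1)$, because $d\phi/d\vt\le\Lambda$ and $L/\omega=1-p+pL/H$. The main term of \eqref{eq:X0} equals $-N(\omega^2+D^2)(X_0-\Xi(X,\vt))$. By \eqref{eq:slow}, the difference $\Delta=X_0-\Xi(\hat X,\vt)$ therefore satisfies
\[
\dot\Delta=-N(\omega^2+D^2)\Delta+O(1),\qquad \Delta(0)=O(1/N).
\]
Thus $\Delta=O(1/N)$ throughout. Together with \eqref{eq:F}, this gives
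\begin{equation}\label{eq:quasi}
y=\frac{u_p}{1+D^2/\omega^2}+O(1/N),\qquad F=\nabla U_p(X)+(y-u_p)\,\ba_p+O(1/N).
\end{equation}
For large $N$, the bounds on $\bar X$ and $y$ in the definition of $t_*$ are never reached. So $t_*$ is the exit time from $\cB$.

\emph{Step 3: conclusion.}
Recall that $\omega\ge L$. By \eqref{eq:actor}, \eqref{eq:slow} and \eqref{eq:quasi}, the curve $(X,\vt)$ satisfies the integrated form of \eqref{eq:switch}, on subintervals of $[0,t_*)$ of length at most $13$, with error at most
\[
C_3/L^2+O(1/N).
\]
Here $C_3$ depends only on the switching system, $D$ and $\cB$. Fix $L\ge D+1$ with $C_3/L^2\le\zeta/2$. Then take $C\ge L$ so large that the $O(1/N)$ term is at most $\zeta/2$. By \eqref{eq:R}, $R^2\le2C_1\Lambda L/C$. Enlarging $C$, we obtain $R\hat r_4\le\frac12$ and $RC_2\le1$, which are the required bounds on the rewards and on $V^0$.

Lemma \ref{lem:robust} now applies. For small $\tau$, the iterates with $\vt>0$ have lower density at least $1-\eps$. They have $p>1/2$, so Lemma \ref{lem:value} gives $V^\pi_1/V^*_1\le2.02\alpha<\eps/2$ on $\cM$. Since $\vt$ is monotone between consecutive iterates, infinitely many iterates have $\vt\le-\zeta$. They have $p\le\alpha\eps/2$, so $V^\pi_1/V^*_1\ge1-\eps/2$ on $\cM$. Values depend continuously on the MDP, uniformly in the policy, so the stated bounds also hold for nearby MDPs.
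\end{proof}

\begin{remark}
Lowering the reward of action $1$ slightly at all states other than $0$ makes the optimal action unique everywhere. The example then satisfies the action gap assumption of \cite{ZY}, and $\beta$ may be taken above their threshold for optimality of the fixed point. All transition probabilities can be made positive as well.
\end{remark}

\begin{remark}
The constant $C$ comes from compactness arguments, and we have not estimated it. The theorem is a worst-case statement about exact gradients and discount factors near one. It does not determine the critical ratio for small $\gamma$, and it does not cover the model-free algorithm of \cite{ZY}.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16 (2005), 531--547.
\bibitem{AMK} M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning} 91 (2013), 325--349.
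\bibitem{Baird} L. Baird. Residual algorithms: reinforcement learning with function approximation. \emph{ICML}, 1995.
\bibitem{CLSW} Q. Chen, W. Li, Y. Sun and K. Wei. Fast regularized policy mirror descent with one-step TD updates. arXiv:2609.39837.
\bibitem{CZ} X. Chen and L. Zhao. Finite-time analysis of single-timescale actor-critic. arXiv:2210.09921.
\bibitem{Fil} A. F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{KB} V. R. Konda and V. S. Borkar. Actor-critic-type learning algorithms for Markov decision processes. \emph{SIAM J. Control Optim.} 38 (1999), 94--123.
\bibitem{Kumar} N. Kumar, P. Agrawal, G. Ramponi, K. Y. Levy and S. Mannor. On the convergence of single-timescale actor-critic. arXiv:2410.08868.
\bibitem{LY} D. Lee and H. Yang. Bellman residual minimization for control: geometry, stationarity, and convergence. arXiv:2601.18840.
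\bibitem{LLW} J. Liu, W. Li and K. Wei. On the convergence of policy mirror descent with temporal difference evaluation. arXiv:2509.18822.
\bibitem{Nachum} O. Nachum, B. Dai, I. Kostrikov, Y. Chow, L. Li and D. Schuurmans. AlgaeDICE: policy gradient from arbitrary experience. arXiv:1912.02074.
\bibitem{WB} R. J. Williams and L. C. Baird. Analysis of some incremental variants of policy iteration: first steps toward understanding actor-critic learning systems. Technical report NU-CCS-93-11, Northeastern University, 1993.
\bibitem{ZY} Y. Zhu and L. Ying. Variational actor-critic algorithms. \emph{ESAIM: COCV} 29 (2023), article 20. arXiv:2108.01215.
\bibitem{ZSS} D. Zorba, D. \v Si\v ska and \L. Szpruch. Convergence of an actor-critic gradient flow for entropy regularised MDPs in general spaces. arXiv:2510.14898.
\end{thebibliography}

\appendix
\section*{Appendices}
\renewcommand{\thesubsection}{\Alph{subsection}}
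\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}

\begin{proof}
Up to a term independent of $a$,
\[
G_{sa}(V,\pi(u))=(1-\lambda ut_s)\,G_{sa}(V,\pi).
\]
So the integrand in $\bar\sigma_s^2$ equals $(1-\lambda ut_s)^{-2}\sigma_s^2(V,\pi(u))$. The covariance
\[
\Sigma_s(V,V',\pi)=\Cov_{a\sim\pi_s}\big(G_{sa}(V,\pi),G_{sa}(V',\pi)\big)
\]
extends continuously to the closed simplex, because $x\log x$ and $x\log^2x$ do. Hence $\bar\sigma_s$ is bounded. Differentiating $\pi_s(u)$ gives
\[
\|\pi_s(u)-\pi_s\|_1\le|t_s|\bar\sigma_s=O(\tau),
\]
and uniform continuity gives $\bar\sigma_s^2=\sigma_s^2+o(1)$. For any $V'$,
\[
\frac d{du}\ell_s(V',\pi(u))=-\frac{t_s}{1-\lambda ut_s}\,\Sigma_s(V,V',\pi(u)).
\]

Take $V'=V^\pi_\lambda$. Since $\ell(V^\pi_\lambda,\pi)=0$ and $\ell(V^\pi_\lambda,\pi^+)=A^{\pi^+}(V^\pi_\lambda-V^{\pi^+}_\lambda)$, we obtain \eqref{eq:stepV} with $z_s=h(\ell_s)\Sigma_s(V,V^\pi_\lambda,\pi)$.

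Now take $V'=V$. Then $\ell_s(V,\pi^+)=\ell_s-(1+O(\tau))\,t_s\bar\sigma_s^2$. As $t_s^2\le\tau\kappa|\ell_st_s|$,
\[
\cE(V,\pi^+)-\cE(V,\pi)=-\sum_s(1+O(\tau))\,\ell_st_s\bar\sigma_s^2 .
\]
Moreover $\|g(V,\pi^+)-g\|=O(\sum_s|t_s|\bar\sigma_s)$, and $\cE$ is quadratic in $V$ with bounded Hessian. Therefore
\[
\cE(V^+,\pi^+)-\cE(V,\pi^+)\le-\tau\|g\|^2+O\Big(\tau^2\|g\|^2+\sum_st_s^2\bar\sigma_s^2\Big).
\]
Add the last two displays and use $\ell_st_s=\tau\kappa\big((\ell_s)_+^2-c(\ell_s)_-^2\big)$. This gives \eqref{eq:stepE} for small $\tau$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:robust}}\label{app:robust}

\begin{proof}
We use the usual compactness argument for transversal crossings \cite{Fil}. It suffices to find one interval $[0,T]$ with the stated properties, on which the curve stays in $\cB$ and at whose end it lies in $K\times\{0\}$. The argument can then be restarted at $T$.

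Suppose that this fails for a sequence of curves with $\zeta\to0$. Stop each curve at its exit from $\cB$ or at time $13$, whichever comes first. The stopped curves are within $\zeta$ of uniformly Lipschitz curves. Along a subsequence, the stopping times converge to some $T_*$, and the curves converge uniformly to a Lipschitz curve that starts in $K\times\{0\}$. If $T_*<13$, the limit is on $\partial\cB$ at time $T_*$.

Before $T_*$, the limit solves \eqref{eq:switch} with $p=0$ where $\vt<0$, and with $p=1$ where $\vt>0$. Near a point where $u_0<u_1<0$, the quantity $h(u_p)(u_0-u_1)$ is bounded above by a negative constant, uniformly in $p\in[0,1]$. So the $\vt$ component of the limit is strictly decreasing there. Likewise, it is strictly increasing near a point where $u_1<u_0<0$.

Hence the limit spends no time on $\vt=0$ at the crossings described in Lemma \ref{lem:loop}. It coincides with the loop from its initial point, and then continues into $\vt<0$. The loop lies in $\cB$, so $T_*>T_0+T_1$.

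At time $T_0+T_1$ the limit is in the interior of $K$ and $\vt$ changes sign. Thus, far along the subsequence, each curve lies in $K\times\{0\}$ at some time $T$ close to $T_0+T_1$. It has $\vt\le-\zeta$ at time $T_0/2$, and $\vt>0$ on any given compact subinterval of $(T_0,T_0+T_1)$. Since $T_0<\eps$ and $9<T_1<11$, the interval $[0,T]$ has all the required properties. This is a contradiction.
\end{proof}

\end{document}
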